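# Opinion leadership and wisdom under nonlinear out-group discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Eger's model of out-group discrimination, agents average their friends' opinions with the opposites of their enemies' opinions. If the opposite is a linear reflection, then each of the $n$ agents of a connected, aperiodic, two-party network with symmetric weights has power $1/n$. We ask how far this result extends when the reflection is replaced by a decreasing $C^2$ involution of $[0,1]$. In the worst case over such networks, we characterize exactly the population share needed to move the long-run opinion from one value to another, and we determine the exponent that governs the power of small coalitions. If agents invert their enemies' likelihood ratios relative to prior odds $\kappa<1$, we solve the problem in closed form, and the largest power of one agent has exact order $n^{-\kappa}$. For some analytic involutions arbitrarily $C^1$-close to the reflection, there are arbitrarily large networks in which one agent has power bounded away from zero, and networks in which the law of large numbers fails for i.i.d. initial opinions.

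## 1 Introduction

The opposite of an opinion is often not its reflection in the midpoint of a scale. Suppose that an event is commonly thought to have probability $1/5$, and that a political adversary announces probability $1/3$. A listener who believes that the adversary's evidence points the other way arrives at $1/9$ rather than at $2/3$. Taking this opposite twice still returns the original opinion, but the operation is nonlinear.

Eger (2016) extends the model of DeGroot (1974) by letting agents apply a general *deviation function* to the opinions of their out-group. His result on opinion leadership, Theorem 4.2 of that work, concerns the linear reflection, which he calls *soft opposition*. It says that when society splits into two hostile parties, an agent's power is her eigenvector centrality. Since the weights in that theorem are symmetric, all centralities equal $1/n$. Hence a coalition with population share $s$ moves the long-run opinion by at most $s$. Moreover, independent errors average out, which is the mechanism behind the wisdom of crowds in Golub and Jackson (2010).

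One strand of related literature develops the linear theory of signed networks (Altafini, 2013; Shi, Altafini, and Baras, 2019), including the accuracy of the resulting collective estimates (Razaq and Altafini, 2025). A second strand studies nonlinear signed networks in which the same saturation acts on friendly and hostile links (Fontan and Altafini, 2021). Closest to our question, Cerreia-Vioglio, Corrao, and Lanzani (2024) give conditions for wisdom under nonlinear updating rules. Their rules are translation invariant, and those generated by nonlinear opposition in general are not. We know of no earlier bounds on power for nonlinear deviation functions.

Here we keep all of Eger's assumptions on the network and let the deviation function be any decreasing $C^2$ involution. The two parties still polarize, but centrality no longer measures power. Our results concern the worst case over networks.

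- The share needed to move the long-run opinion from $x$ to $y$, up to arbitrarily small errors, is the value of an extremal convex function (Theorem 3.1).
- A single index of the deviation function gives the exponent of the power of small coalitions. This power is $O(s)$ only under soft opposition (Theorem 3.2).
- For the inversion of likelihood ratios at prior odds $\kappa<1$, we compute the extremal function. A share $s$ has power $\Theta(s^\kappa)$, and one agent has power $\Theta(n^{-\kappa})$ (Theorem 3.3 and Corollary 4.1).
- Under explicit curvature conditions, individual power does not vanish (Theorem 4.1, for $C^3$ functions), and i.i.d. errors do not average out (Theorem 4.2).

Several of our tools are classical. Proving a sharp inequality through an extremal function is the method of Burkholder (1984); see also Aumann and Hart (1986). Our networks separate time scales in the manner of Simon and Ando (1961). The rescaling in Theorem 3.2 uses Pólya peaks (cf. Drasin and Shea, 1972). The random limit in Theorem 4.2 arises as in the urn processes of Hill, Lane, and Sudderth (1980).

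Section 2 sets up the model, with two examples. Section 3 treats coalitions, and Section 4 treats single agents and wisdom. Section 5 concludes. All proofs are in the appendix.

## 2 Model

The opinion spectrum is $S=[0,1]$. Agents $i\in[n]$ update their opinions by

$$b_i(t+1)=\sum_{j=1}^n W_{ij}F_{ij}(b_j(t)),\tag{2.1}$$

where $\mathbf W$ is row-stochastic. The function $F_{ij}$ is the identity if $j$ belongs to the in-group of $i$, and it is a deviation function $D$ otherwise.

**Definition 2.1 (Mirror).** A *mirror* is a decreasing $C^2$ function $D:S\to S$ with $D(D(x))=x$ for all $x$.

A mirror exchanges $0$ and $1$ and has a unique fixed point $\nu$, the *neutral opinion*. Since $D'(D(x))D'(x)=1$, its derivative never vanishes. On our spectrum, soft opposition is $D(x)=1-x$.

**Definition 2.2 (Two-party network).** A *two-party network* consists of a symmetric, stochastic, connected and aperiodic matrix $\mathbf W$ with zero diagonal, and a partition $(\mathcal N_1,\mathcal N_2)$ of $[n]$. One party may be empty. We let $F_{ij}$ be the identity within parties and $D$ between parties.

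These are the opposition bipartite networks of Eger's Theorem 4.2. For every mirror and every initial profile $\mathbf b$, the opinions in $\mathcal N_1$ converge to a common value $a(\mathbf b)$, and those in $\mathcal N_2$ converge to $D(a(\mathbf b))$ (Lemma A.1). We call $a(\mathbf b)$ the *outcome*.

**Definition 2.3 (Power).** For $0<s\le 1$, the *coalition power* $P(s)$ is the supremum of $|a(\mathbf b)-a(\mathbf b')|$ over all two-party networks and all profiles $\mathbf b,\mathbf b'$ that differ for at most a fraction $s$ of the agents. The *individual power* $\pi(n)$ is the same supremum over networks with at least $n$ agents and profiles that differ for one agent.

Clearly $\pi(n)\le P(1/n)$. Under soft opposition, Eger's theorem reads

$$a(\mathbf b)=\frac1n\Bigl(\sum_{i\in\mathcal N_1}b_i+\sum_{i\in\mathcal N_2}(1-b_i)\Bigr),\tag{2.2}$$

so that $P(s)=s$ and $\pi(n)=1/n$ for $n\ge3$.

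**Example 2.1 (Odds opposition).** Let opinions be probabilities, with a common prior $\nu\in(0,1/2)$ and prior odds $\kappa=\nu/(1-\nu)$. An opinion $x$ corresponds to the likelihood ratio $L(x)=x/(\kappa(1-x))$. Replacing $L$ by $1/L$ gives the mirror

$$D(x)=\frac{\kappa^2(1-x)}{x+\kappa^2(1-x)}.$$

The prior $1/2$ would give soft opposition. Priors above $1/2$ reduce to our case by passing to the complementary event.

**Example 2.2 (Almost soft opposition).** For $0<\varepsilon<1$, define $y=D(x)$ by

$$x+y-1=\varepsilon\Bigl(\sqrt{(x-y)^2+\varepsilon^4}-\sqrt{1+\varepsilon^4}\Bigr).$$

The equation is symmetric in $x$ and $y$ and holds at $(0,1)$. By the implicit function theorem, it defines an analytic mirror, with

$$|D'+1|\le\frac{2\varepsilon}{1-\varepsilon},\qquad \frac{1-\varepsilon}2<\nu<\frac12,\qquad D''(\nu)=\frac4\varepsilon .$$

As $\varepsilon\to0$, this mirror converges in $C^1$ to soft opposition.

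## 3 The power of coalitions

We first ask how many agents it takes to change the outcome from $x$ to $y$.

**Definition 3.1.** A function $G:S^2\to[0,1]$ is *admissible* if it is convex and lower semicontinuous, vanishes on the diagonal, and satisfies $G(D(x),D(y))=G(x,y)$. Let $B$ be the pointwise supremum of all admissible functions.

The function $B$ is itself admissible, and $B(x,y)=B(y,x)$. Writing a point $(x,y)$ with $x\le y$ as a convex combination of $(0,0)$, $(0,1)$ and $(1,1)$ shows that $B(x,y)\le|x-y|$.

**Theorem 3.1.** Let $D$ be a mirror.

(i) If two initial profiles of a two-party network differ for $k$ of its $n$ agents, then $k/n\ge B(a(\mathbf b),a(\mathbf b'))$.

(ii) For all $x,y\in S$ and $\varepsilon>0$, there are a two-party network and two such profiles with
$$|a(\mathbf b)-x|<\varepsilon,\qquad |a(\mathbf b')-y|<\varepsilon,\qquad k/n<B(x,y)+\varepsilon.$$

For small coalitions, the problem reduces to one about functions of a single variable.

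**Definition 3.2 (Index).** For $q\ge0$, a *$q$-weight* is a positive concave function $\rho$ on $(0,1)$ such that
$$\rho(D(x))=|D'(x)|^q\rho(x)\qquad\text{for all }x\in(0,1).$$
The *index* $q^*\in[0,\infty]$ of $D$ is the supremum of the $q$ for which a $q$-weight exists. (Positive constants are $0$-weights.)

**Theorem 3.2.** Let $D$ be a mirror with index $q^*$.

(i) We have $q^*=\infty$ if and only if $D$ is soft opposition.

(ii) If $1\le q^*<\infty$, then $P(s)=s^{\,1-1/q^*+o(1)}$ as $s\to0$.

(iii) If $q^*<1$, then $\inf_{s>0}P(s)>0$.

Thus the bound $P(s)=O(s)$ extends to no nonlinear mirror. Whether it extends approximately depends on the sense in which $D$ is close to linear.

**Proposition 3.1.**

(i) For each $\delta\in(0,1)$, every $C^3$ mirror that is sufficiently $C^3$-close to soft opposition satisfies $P(s)=O(s^{1-\delta})$.

(ii) If $D''$ has unbounded variation on some compact subinterval of $(0,1)$, then $q^*=0$, and so $\inf_{s>0}P(s)>0$. Such mirrors exist arbitrarily $C^2$-close to soft opposition.

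### Odds opposition

For Example 2.1 we can compute $B$ on all of $S^2$; the formula is (A.8). It is simplest for a coalition that makes the two parties exchange their positions.

**Theorem 3.3.** Let $D$ be odds opposition with prior odds $\kappa\in(0,1)$. Then

$$B(x,D(x))=\left|\frac{L(x)-1}{L(x)+1}\right|^{1/\kappa}\qquad(0<x<1).$$

Moreover, $P(s)=\Theta(s^\kappa)$, with constants depending on $\kappa$.

**Example 3.1.** Let the prior be $1/5$, so that $\kappa=1/4$. The opposite opinions $1/3$ and $1/9$ have likelihood ratios $2$ and $1/2$. In suitable networks, a share arbitrarily close to $1/81$ exchanges these two long-run positions, up to arbitrarily small errors. No smaller share does so in any two-party network. Under soft opposition, a shift of the same size requires a share of $2/9$.

## 4 Opinion leadership and wisdom

### 4.1 The power of one agent

Suppose that all agents start with the same opinion $\mu\neq\nu$, for instance because all of them know the truth. For $x$ strictly between $\mu$ and $D(\mu)$, let

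$$\gamma(\mu,x)=\frac{D''(x)}{|D'(x)|}\left(\frac1{x-\mu}+\frac{|D'(x)|}{D(x)-\mu}\right)^{-1}.$$

In particular, $\gamma(\mu,\nu)=\frac12(\nu-\mu)D''(\nu)$.

**Theorem 4.1.** Let $D$ be a $C^3$ mirror, and let $\mu$ and $x$ be as above, with $\gamma=\gamma(\mu,x)\ne1$. Then there is $c>0$ with the following property. For every $n\in\{7,10,13,\dots\}$, some two-party network with $n$ agents has an agent who, by departing alone from the initial profile $(\mu,\dots,\mu)$, shifts the outcome by at least
$$c\,n^{\min(\gamma,1)-1}.$$

The construction attaches small groups with opinion $\mu$ to the two parties in turn, through ever weaker links. Each group dilutes the effect of the dissenter. But the two parties average on different scales, and passing from one scale to the other and back magnifies her effect. The number $\gamma$ is the ratio of the rate of magnification to the rate of dilution.

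**Corollary 4.1.**

(i) For every $C^3$ mirror other than soft opposition, there are $c,\delta>0$ with $\pi(n)\ge c\,n^{-1+\delta}$.

(ii) For odds opposition, $\pi(n)=\Theta(n^{-\kappa})$.

(iii) For the mirror of Example 2.2 with $\varepsilon\le1/2$, we have $\inf_n\pi(n)>0$.

### 4.2 Independent signals

If initial opinions are i.i.d., then (2.2) shows that the outcome under soft opposition has variance $O(1/n)$. It may differ from the truth, but it is asymptotically deterministic. Curvature can destroy even this weak form of wisdom.

**Theorem 4.2.** Let $D$ be a mirror, and let initial opinions be i.i.d. in $S$ with mean $\mu$ and positive variance. Assume that $(\nu-\mu)D''(\nu)>2$. Then there are $\eta,c>0$ and arbitrarily large two-party networks in which
$$\Pr(a\ge\nu+\eta)\ge c\qquad\text{and}\qquad\Pr(a\le\nu-\eta)\ge c.$$

The networks depend on $D$ and on the distribution of the signals, but not on their realization. For any fixed $\mu<1/2$, the assumption holds in Example 2.2 for all small $\varepsilon$.

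## 5 Concluding remarks

Among mirrors, polarization of two-party networks does not require linearity, but the identification of power with centrality does. Under odds opposition, the prior determines the loss: the worst-case power of one agent has order $n^{-\kappa}$ in place of $1/n$.

Eger observes that out-group discrimination obstructs wisdom because the two parties end up with different opinions. Theorem 4.2 exhibits a second obstruction. Which party ends up on which side of the neutral opinion may remain a matter of chance in arbitrarily large societies, even with equal centralities and identically distributed signals.

Our lower bounds use purpose-built networks with weights on widely separated scales, and they make no claim about typical networks. Two questions remain open. At the boundary $q^*=1$, we show that $P(s)=s^{o(1)}$ but do not decide whether $P(s)\to0$. For a general $C^3$ mirror, Theorems 3.2 and 4.1 bound individual power from both sides, but we do not determine its exponent.

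## Appendix A: Auxiliary results and proofs

Section A.1 proves convergence, Section A.2 shows how to combine networks, and Section A.3 proves the main results. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Convergence

Define *aligned opinions* by $z_i=b_i$ for $i\in\mathcal N_1$ and $z_i=D(b_i)$ for $i\in\mathcal N_2$. Then (2.1) becomes

$$z_i(t+1)=\begin{cases}\sum_jW_{ij}z_j(t),&i\in\mathcal N_1,\\[2pt] D\bigl(\sum_jW_{ij}D(z_j(t))\bigr),&i\in\mathcal N_2.\end{cases}\tag{A.1}$$

The *oscillation* of a vector is its largest entry minus its smallest entry. A stochastic matrix with a column bounded below by $\eta$ multiplies oscillations by at most $1-\eta$. The following argument is standard (cf. Moreau, 2005).

**Lemma A.1.** Let $c_0=\min|D'|/\max|D'|$. Then $\mathbf z(t+1)=\mathbf Q(t)\mathbf z(t)$ for stochastic matrices $\mathbf Q(t)$ with $c_0\mathbf W\le\mathbf Q(t)\le c_0^{-1}\mathbf W$ entrywise. In a given two-party network, all $z_i(t)$ converge to a common limit at a geometric rate, uniformly in the initial profile.

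*Proof.* For $i\in\mathcal N_1$, take $Q_{ij}=W_{ij}$. For $i\in\mathcal N_2$, the mean value theorem gives
$$0=\sum_jW_{ij}\bigl(D(z_i(t+1))-D(z_j(t))\bigr)=\sum_jW_{ij}d_{ij}\bigl(z_j(t)-z_i(t+1)\bigr),$$
where each $d_{ij}$ is a value of $|D'|$. Take $Q_{ij}=W_{ij}d_{ij}/\sum_lW_{il}d_{il}$.

Some power $\mathbf W^r$ is positive, so the oscillation shrinks by a fixed factor every $r$ steps. The intervals $[\min_i z_i(t),\max_i z_i(t)]$ are nested, which gives convergence. ∎

Exchanging the names of the parties replaces the outcome $a$ by $D(a)$.

### A.2 Gluing networks

**Lemma A.2.** Consider two two-party networks with $n_1$ and $n_2$ agents and with outcomes $a_1$ and $a_2$. Suppose that each has a link between two members of party $\ell$. For every $\delta>0$, there is a two-party network on the disjoint union of their agents, retaining all links and party memberships, whose outcome is within $\delta$ of

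$$\frac{n_1a_1+n_2a_2}{n_1+n_2}\quad(\ell=1),\qquad\qquad D\Bigl(\frac{n_1D(a_1)+n_2D(a_2)}{n_1+n_2}\Bigr)\quad(\ell=2)$$

for all initial profiles.

*Proof.* By exchanging the names of the parties, we may assume $\ell=1$. Let $\{i,i'\}$ and $\{j,j'\}$ be the two links, and let $\varepsilon>0$ be at most half of either weight. Lower both weights by $\varepsilon$, and add the links $\{i,j\}$ and $\{i',j'\}$ with weight $\varepsilon$. This gives a two-party network. Below, constants may depend on $D$ and on the two given networks, which we call blocks. They do not depend on $\varepsilon$, on time, or on the initial profile.

Let $\omega(t)$ be the oscillation of $\mathbf z(t)$, and let $\sigma(t)$ be the larger of its oscillations on the two blocks. Choose $r$ such that the $r$-th powers of both original matrices are positive.

A product of $r$ consecutive matrices $\mathbf Q(t)$ has entries at least $c$ within each block, and each of its rows puts mass at most $C\varepsilon$ on the other block. Hence $\sigma(t+r)\le(1-c)\sigma(t)+C\varepsilon$. A product of $2r+1$ consecutive matrices has all entries at least $c\varepsilon$. Therefore

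$$\sigma(t)\le C(e^{-ct}+\varepsilon),\qquad \sigma(t)\le\omega(t)\le Ce^{-c\varepsilon t}.$$

An agent $k\in\mathcal N_2$ has neighbors only in her own block. Expanding $D$ to second order about $\sum_lW_{kl}z_l(t)$ in (A.1) gives
$$z_k(t+1)=\sum_lW_{kl}z_l(t)+O(\sigma(t)^2).$$
For $k\in\mathcal N_1$, this holds with no error term. Since the columns of $\mathbf W$ sum to one, the population mean $\bar z(t)$ changes by at most $C\sigma(t)^2$ in step $t$. Thus

$$|a-\bar z(T)|\le C\sum_{t\ge T}\sigma(t)^{3/2}\omega(t)^{1/2}\le C\bigl(e^{-cT}+\sqrt\varepsilon\bigr).$$

For fixed $T$ and $\varepsilon\to0$, the mean $\bar z(T)$ converges uniformly to its value for the uncoupled blocks. By Lemma A.1, that value is within $Ce^{-cT}$ of $(n_1a_1+n_2a_2)/(n_1+n_2)$. Choose $T$ large and then $\varepsilon$ small. ∎

We call this operation *gluing in party $\ell$*. Both means in the lemma are uniformly continuous. Hence any finite sequence of gluings realizes the corresponding composition of means with arbitrarily small error, uniformly in the initial profile.

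Complete networks below have equal weights. Let $K_4$ be the complete network with two members of each party. A *triangle* is a complete network of three members of one party.

Suppose that we glue a triangle from party $\ell$, with mean initial opinion $\xi$, to a network with outcome $a$. If the resulting network has $3/h$ agents, its outcome is, up to an arbitrarily small error,

$$T_1(a)=a+h(\xi-a)\quad(\ell=1),\qquad T_2(a)=D\bigl(D(a)+h(\xi-D(a))\bigr)\quad(\ell=2).\tag{A.2}$$

### A.3 Proofs of main results

**Proof of Theorem 3.1.** (i) By convexity and invariance of $B$,
$$B\bigl(b_i(t+1),b_i'(t+1)\bigr)\le\sum_jW_{ij}B\bigl(b_j(t),b'_j(t)\bigr).$$
The columns of $\mathbf W$ sum to one, so $\sum_iB(b_i(t),b_i'(t))$ is nonincreasing in $t$. Initially it is at most $k$. By lower semicontinuity and invariance, its limit is at least $nB(a(\mathbf b),a(\mathbf b'))$.

(ii) Consider the two-party networks that have a link inside each party. Let $\mathcal A\subseteq[0,1]^3$ be the closure of the set of triples $(a(\mathbf b),a(\mathbf b'),s)$ that arise from these networks, where $k/n\le s\le1$.

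Constant aligned profiles on $K_4$ show that $\mathcal A$ contains all points $(x,x,0)$ and $(x,y,1)$. Exchanging the names of the parties shows that $\mathcal A$ is invariant under $(x,y,s)\mapsto(D(x),D(y),s)$.

Given two triples that arise from networks of sizes $n_1$ and $n_2$, glue together $n_2$ copies of the first network and $n_1$ copies of the second, always in party 1. By Lemma A.2, the midpoint of the two triples lies in $\mathcal A$. Since $\mathcal A$ is closed, it is convex.

It follows that $G(x,y)=\min\{s:(x,y,s)\in\mathcal A\}$ is admissible. Hence $G\le B$, which is the assertion. ∎

In particular,

$$s>B(x,y)\quad\Longrightarrow\quad P(s)\ge|x-y|.\tag{A.3}$$

**Proof of Theorem 3.2.** Put $\tau(x)=2\min(x,1-x)$. Every nonnegative concave function $\rho$ on $(0,1)$ with $\rho(1/2)=1$ satisfies

$$\tau(x)\le\rho(x)\le2.\tag{A.4}$$

We normalize all weights in this way.

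*Part (i).* For soft opposition, constants are $q$-weights for every $q$. Conversely, if $q^*=\infty$, then $|D'(x)|^q\le2/\tau(x)$ for arbitrarily large $q$. Hence $|D'|\le1$, and $D'(D(x))D'(x)=1$ forces $D'=-1$.

*The upper bound in (ii).* There is nothing to prove if $q^*=1$. Otherwise, let $\rho$ be a $q$-weight with $q>1$, and put
$$p=\frac q{q-1},\qquad\varphi(x)=\int_0^x\rho(u)^{-1/q}\,du.$$
By (A.4), $\varphi(1)<\infty$ and $\varphi'\ge c$. The weight equation gives $\varphi(D(x))=\varphi(1)-\varphi(x)$.

The function $(\xi,r)\mapsto|\xi|^pr^{1-p}$ is convex for $r>0$ and nonincreasing in $r$. Therefore
$$\Psi(x,\xi)=|\xi|^p\rho(x)^{1-p}=|\varphi'(x)\xi|^p$$
is convex on $(0,1)\times\mathbb R$. By Jensen's inequality,
$$|\varphi(x)-\varphi(y)|^p=\min_\zeta\int_0^1\Psi(\zeta(t),\zeta'(t))\,dt,$$
where $\zeta$ ranges over $C^1$ paths from $x$ to $y$ in $(0,1)$. The minimum is attained when $\varphi\circ\zeta$ is affine. Taking convex combinations of minimizing paths shows that the left side is convex in $(x,y)$. By continuity, it is convex on $S^2$.

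Thus $|\varphi(x)-\varphi(y)|^p/\varphi(1)^p$ is admissible, and Theorem 3.1(i) gives

$$P(s)\le Cs^{1-1/q}.\tag{A.5}$$

Now let $q$ approach $q^*$.

*Preparation for the lower bounds.* Let $f(\varepsilon)=B(\frac12,\frac12+\varepsilon)\le\varepsilon$. If $f$ vanishes at some $\varepsilon>0$, then (A.3) gives both (iii) and the lower bound in (ii). So assume that $f>0$ on $(0,\frac12]$. Since $f$ is convex and $f(0)=0$, it is strictly increasing.

By the invariance and symmetry of $B$,

$$B(x,x+\varepsilon\xi)=B(\tilde x,\tilde x+\varepsilon\tilde\xi),\qquad\text{where }\ \tilde x=D(x+\varepsilon\xi),\quad\tilde\xi=\frac{D(x)-\tilde x}{\varepsilon}.\tag{A.6}$$

As $\varepsilon\to0$, we have $(\tilde x,\tilde\xi)\to(D(x),|D'(x)|\xi)$, uniformly for bounded $\xi$.

*Part (iii).* The functions
$$\rho_\varepsilon(x)=\max\{\xi\ge0: x+\varepsilon\xi\le1,\ B(x,x+\varepsilon\xi)\le f(\varepsilon)\}$$
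are concave, and $\rho_\varepsilon(1/2)=1$. A locally uniformly bounded sequence of concave or convex functions on an open convex set has a locally uniformly convergent subsequence. By (A.4), $\rho_\varepsilon$ therefore converges to a positive concave function $\rho$ along some sequence $\varepsilon\to0$.

By (A.6), $\rho(D(x))\ge|D'(x)|\rho(x)$. The same inequality at the point $D(x)$ gives the reverse inequality. Hence $\rho$ is a $1$-weight. If $q^*<1$, this is impossible, so $f$ must vanish somewhere, and (iii) follows.

*The lower bound in (ii).* Now let
$$p=\liminf_{\varepsilon\to0}\frac{\log f(\varepsilon)}{\log\varepsilon}\in[1,\infty].$$
By (A.3), $P(s)\ge s^{1/p+o(1)}$. This suffices if $p=\infty$. For $p<\infty$, we show that $p>1$ and that a $p/(p-1)$-weight exists. Then $1/p\le1-1/q^*$, as required.

The function $J(u)=\log f(e^{-u})+pu$ is continuous on $[1,\infty)$, and $\limsup_{u\to\infty}J(u)/u=0$. Fix $\delta>0$. Then $J(u)\le C_\delta+\delta u/4$ for all $u$, and $J(U)\ge-\delta U/4$ for arbitrarily large $U$. For such $U$, let $u^*$ maximize $J(u)-\delta|u-U|$. Comparison with $u=U$ gives $C_\delta+5\delta u^*/4\ge3\delta U/4$, so $u^*$ can be made arbitrarily large. Moreover, $J(u)\le J(u^*)+\delta|u-u^*|$ for all $u\ge1$.

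Taking $\delta=1/m$, we obtain numbers $\varepsilon_m\to0$ such that

$$f(t\varepsilon_m)\le f(\varepsilon_m)\,t^pe^{|\log t|/m}\qquad\text{whenever }0<t\varepsilon_m\le e^{-1}.\tag{A.7}$$

Consider the convex functions
$$\Phi_m(x,\xi)=\frac{B(x,x+\varepsilon_m\xi)}{f(\varepsilon_m)}.$$
They are defined on any given compact subset of $(0,1)\times(0,\infty)$ once $m$ is large. Mixing the point $(\frac12,\frac12+\varepsilon)$ with $(0,0)$ or $(1,1)$ shows that $B(x,x+\tau(x)\varepsilon)\le f(\varepsilon)$. Together with (A.7), this bounds the $\Phi_m$ locally uniformly. A subsequence therefore converges to a convex function $\Phi$. Using also (A.6), we obtain
$$0\le\Phi(x,\xi)\le\bigl(\xi/\tau(x)\bigr)^p,\qquad\Phi(\tfrac12,1)=1,\qquad\Phi\bigl(D(x),|D'(x)|\xi\bigr)=\Phi(x,\xi).$$

Let $w(x)=\sup_{t>0}\Phi(x,t)/t^p$. Then $w$ is finite, $w(1/2)\ge1$, and $w(x)=|D'(x)|^pw(D(x))$. The function $w(x)\xi^p=\sup_{t>0}\Phi(x,t\xi)/t^p$ is jointly convex. Hence, for each $\lambda>0$,
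$$m_\lambda(x)=\inf_{\xi>0}\bigl(w(x)\xi^p-\lambda\xi\bigr)\in[-\infty,0]$$
is convex on $(0,1)$. Such a function is finite everywhere or nowhere.

If $p=1$, then $m_\lambda(x)$ is finite exactly when $w(x)\ge\lambda$. So $w$ is a positive constant and $|D'|=1$, contrary to $q^*<\infty$. Thus $p>1$. In this case $m_1=-c_pw^{-1/(p-1)}$ with $c_p>0$, and $m_1$ is finite at $1/2$. Therefore $w^{-1/(p-1)}$ is finite, positive and concave, and it is a $p/(p-1)$-weight. ∎

**Proof of Proposition 3.1.** (i) Let $q=1/\delta$ and $\rho_0(x)=2-x^2$. The positive function
$$\rho(x)=\rho_0(x)+|D'(x)|^{-q}\rho_0(D(x))$$
satisfies the weight equation. Under soft opposition, $\rho''=-4$. Hence $\rho$ is concave for all mirrors in a $C^3$-neighborhood, and (A.5) applies.

(ii) Suppose that $\rho$ is a $q$-weight with $q>0$. Taking right derivatives in $q\log|D'|=(\log\rho)\circ D-\log\rho$ gives
$$q\,\frac{D''}{D'}=\bigl((\log\rho)'_-\circ D\bigr)D'-(\log\rho)'_+.$$
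The one-sided derivatives of the concave function $\log\rho$ are monotone. So $D''$ has bounded variation on compact subintervals of $(0,1)$. This proves the first assertion.

For the second, add to $1-x$ on $[0,\frac12]$ a $C^2$-small function that is supported in $(0,\frac12)$ and whose second derivative has unbounded variation. Define $D$ on $[\frac12,1]$ as the inverse function. ∎

**Proof of Theorem 3.3.** Let $p=1/\kappa$. The affine change of scale $X=\kappa+(p-\kappa)x$ turns $S$ into $[\kappa,p]$ and $D$ into $X\mapsto1/X$. We work on this scale. For $\kappa\le t\le1$, let

$$g(t)=\left(\frac{(1+\kappa)(1-t)}{(1-\kappa)(1+t)}\right)^p,\qquad\beta(t)=\frac{p\,g(t)}{1-t^2},$$

with $\beta(1)=0$ by continuity. For $0\le u\le v$, define the continuous convex function
$$H(u,v)=\max_{\kappa\le t\le1}\beta(t)(t^2v-u).$$
We claim that $B=G$, where $G$ is the symmetric function given for $X\le Y$ by

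$$G(X,Y)=\begin{cases}H(X-\kappa,\;Y-\kappa),&XY\le1,\\ H(1/Y-\kappa,\;1/X-\kappa),&XY\ge1.\end{cases}\tag{A.8}$$

The two formulas agree when $XY=1$, and $G$ is invariant under $D$.

*Step 1: the maximizer.* Put $A_1=t(pt-1)$ and $A_2=p-t$. Differentiation gives
$$(t^2\beta)'=-\frac{2\beta A_1}{1-t^2},\qquad\beta'=-\frac{2\beta A_2}{1-t^2}.$$
So the derivative of $\beta(t)(t^2v-u)$ has the sign of $A_2u-A_1v$. This last expression is nonnegative at $t=\kappa$ and nonpositive at $t=1$. Its derivative in $t$ is $-E$, where
$$E=u+(2pt-1)v.$$
For $v>0$ we have $E>0$, and the maximizer $t$ is the unique zero of $A_2u-A_1v$. It is interior and depends smoothly on $(u,v)$ when $0<u<v$. The equation $A_2u=A_1v$ says that, for some $\theta>0$,

$$(u,v)=\theta\,(t-\kappa,\;1/t-\kappa),\qquad\text{and then}\qquad H(u,v)=\theta g(t).\tag{A.9}$$

For the arguments that occur in (A.8), we have $(u+\kappa)(v+\kappa)\le1$, that is, $\theta\le1$. Hence $0\le G\le1$, and $G$ vanishes on the diagonal.

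*Step 2: convexity.* Consider the open triangle $\kappa<X<Y<p$. By the envelope theorem,
$$\nabla G=\beta(t)\,(-1,\;t^2)\quad\text{if }XY<1,\qquad\nabla G=\beta(t)\,(-t^2/X^2,\;1/Y^2)\quad\text{if }XY>1.$$
On the curve $XY=1$ we have $(X,Y)=(t,1/t)$, where the two expressions agree. So $G$ is $C^1$ on the open triangle. It is locally convex where $XY<1$, because $H$ is convex.

Where $XY>1$, we have $u=1/Y-\kappa$ and $v=1/X-\kappa$. Implicit differentiation gives $\nabla t=E^{-1}(A_1/X^2,\,-A_2/Y^2)$. Multiplying the Hessian of $G$ on both sides by $\operatorname{diag}(X^2,Y^2)$ and dividing by $2\beta$ yields

$$\begin{pmatrix}t^2X&0\\0&-Y\end{pmatrix}+\frac1{(1-t^2)E}\begin{pmatrix}A_1^2&-A_1A_2\\-A_1A_2&A_2^2\end{pmatrix}.$$

The upper left entry is positive. The determinant equals $t^2XY/((1-t^2)E)$ times
$$\Delta=(p-t)^2(u+\kappa)-(pt-1)^2(v+\kappa)-(1-t^2)E.$$
For fixed $t$, (A.9) shows that $\Delta$ is affine in $\theta$. At $\theta=0$, it equals $\kappa(p^2-1)(1-t^2)>0$. At $\theta=1$, it vanishes, because there $E=2p-t-1/t$ and
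$$t(p-t)^2-(pt-1)^2/t=(1-t^2)(2p-t-1/t).$$
Thus $\Delta\ge0$, and the Hessian is positive semidefinite.

A line meets the curve $XY=1$ at most twice. So the $C^1$ function $G$ is convex on the open triangle, and by continuity on its closure. Along a segment that crosses the diagonal, $G$ is convex on each side and takes its minimum value $0$ at the crossing. Hence $G$ is convex on the whole square. It is therefore admissible, and $G\le B$.

*Step 3: the reverse inequality.* For $0\le\theta\le1$, mixing with the point $(\kappa,\kappa)$ gives

$$B\bigl(\kappa+\theta(X-\kappa),\;\kappa+\theta(Y-\kappa)\bigr)\le\theta B(X,Y).\tag{A.10}$$

Let $R(X)=1/(\kappa+\theta(X-\kappa))$. By invariance, $B(R(X),R(Y))\le\theta B(X,Y)$. Fix $\lambda\ge0$ and take $\theta=1-\lambda/(2m)$ with $m$ large. Then, uniformly in $X$,
$$R(R(X))=X+\frac{\lambda}{m}\cdot\frac\kappa2(1-X^2)+O(m^{-2}).$$
By the convergence of Euler's method, the iterate $R^{2m}$ tends to the time-$\lambda$ map of $\dot X=\frac\kappa2(1-X^2)$.

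This map multiplies $(X-1)/(X+1)$ by $e^{-\kappa\lambda}$. It therefore sends the pair $(\kappa,p)$ to the pair $(t,1/t)$ with $g(t)=e^{-\lambda}$. Since $B(\kappa,p)\le1$ and $\theta^{2m}\to e^{-\lambda}$, lower semicontinuity gives $B(t,1/t)\le g(t)$. By (A.9) and (A.10), $B\le G$ where $XY\le1$. By invariance, $B\le G$ everywhere.

*Step 4: conclusions.* On the new scale, $L=(pX-1)/(p-X)$. For $X=t\le1$, this gives
$$\frac{1-L}{1+L}=\frac{(1+\kappa)(1-t)}{(1-\kappa)(1+t)}.$$
So $B(t,1/t)=g(t)$ is the stated formula. The case $X>1$ follows by symmetry.

Finally, $g(t)$ lies between two constant multiples of $(1/t-t)^p$. Choosing $g(t)=s/2$ in (A.3) gives $P(s)\ge cs^\kappa$. Since $\theta\ge\theta^p$, (A.9) gives $B(X,Y)\ge c|X-Y|^p$ where $XY\le1$. This bound extends to the whole square because $B$ is invariant and $D$ is bi-Lipschitz. Theorem 3.1(i) now gives $P(s)\le Cs^\kappa$. ∎

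**Proof of Theorem 4.1.** Reflecting the spectrum leaves $\gamma$ unchanged, so we may assume $\mu<x<D(\mu)$. Let

$$V_1(a)=\mu-a,\qquad V_2(a)=\frac{\mu-D(a)}{D'(a)}.\tag{A.11}$$

Then $V_1'=-1$ and $V_2'=-1+(D-\mu)D''/(D')^2$. Since $D$ is $C^3$, the maps (A.2) with $\xi=\mu$ satisfy, uniformly in $a\in S$ and $h\le3/7$,

$$T_\ell(a)=a+hV_\ell(a)+O(h^2),\qquad\log T_\ell'(a)=hV_\ell'(a)+O(h^2).\tag{A.12}$$

*The network.* Start with $K_4$ and glue triangles to it one by one. The $j$-th triangle belongs to party $\ell_j$ and has step size $h_j=3/(4+3j)$. Let $a_0$ be the outcome of $K_4$ when all its agents start at $\mu$, and define $a_1,a_2,\dots$ by (A.2) with $\xi=\mu$. Choose $\ell_1=1$. For $j\ge2$, choose $\ell_j=1$ if $a_{j-1}\ge x$, and $\ell_j=2$ otherwise.

The dissenter belongs to the first triangle and changes her initial opinion to $1$. With the same parties $\ell_j$, this produces a sequence $a_j'$. Let $d_j=a_j'-a_j$. Then $d_1=(1-\mu)/7>0$ and $d_j\ge cd_{j-1}$ for $j\geq2$. By Lemma A.2, it suffices to prove that $d_j\ge c\,j^{\min(\gamma,1)-1}$.

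*The baseline.* For $j\ge2$, step $j$ moves in the direction of $x$ by an amount between $ch_j$ and $Ch_j$, possibly overshooting. So
$$|a_j-x|\le\max\bigl(|a_{j-1}-x|-ch_j,\;Ch_j\bigr).$$
Because $\sum h_j=\infty$, the inequality $|a_j-x|\le Ch_j$ holds for arbitrarily large $j$. It persists once $j$ is so large that $C(h_j-h_{j+1})\le ch_{j+1}$. Hence $a_j=x+O(1/j)$.

Summing the first expansion in (A.12) now gives $\sum_{i\le j}h_iV_{\ell_i}(x)=O(1)$. Also, $\sum_{i\le j}h_i=\log j+O(1)$. Therefore
$$\sum_{i\le j,\ \ell_i=2}h_i=\frac{V_1(x)}{V_1(x)-V_2(x)}\log j+O(1).$$
The coefficient of $\log j$, multiplied by $V_2'(x)+1$, equals $\gamma$. Thus

$$\sum_{i\le j}h_iV'_{\ell_i}(x)=(\gamma-1)\log j+O(1).\tag{A.13}$$

*The gap.* The functions $V_\ell'$ are Lipschitz. By the mean value theorem and (A.12), there is $C_1>0$ such that, for $j\ge2$,

$$\log d_j\ge\log d_{j-1}+h_jV'_{\ell_j}(x)-\frac{C_1d_{j-1}}j-\frac C{j^2}.\tag{A.14}$$

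Put $\theta_j=j^{\gamma-1}$ if $\gamma<1$, and $\theta_j=(\gamma-1)/C_1$ if $\gamma>1$. We show that $d_m\ge c\theta_m$ for all $m$.

We may assume $d_m<\theta_m$. Let $l\ge1$ be minimal such that $d_j<\theta_j$ for all $l\le j\le m$. Then $d_l\ge c\theta_l$, since either $l=1$ or $d_{l-1}\ge\theta_{l-1}$. Summing (A.14) and using (A.13) gives
$$\log d_m\ge\log\theta_l+(\gamma-1)\log\frac ml-C_1\sum_{j=l+1}^m\frac{\theta_{j-1}}j-C.$$
If $\gamma<1$, the sum is bounded. If $\gamma>1$, then $C_1$ times the sum is at most $(\gamma-1)\log(m/l)$. In both cases, $d_m\ge c\theta_m$. ∎

**Proof of Corollary 4.1.** (i) Choose $x\in(0,1)$ with $D''(x)\ne0$. Take $\mu=0$ if $D''(x)>0$, and $\mu=1$ otherwise. Then $\gamma(\mu,x)>0$. If it equals $1$, move $\mu$ slightly toward $x$, which decreases it. Now apply Theorem 4.1.

(ii) Here $D''(\nu)=2(1/\kappa-\kappa)$ and $\nu=\kappa/(1+\kappa)$, so $\gamma(0,\nu)=1-\kappa$. Theorem 4.1 gives the lower bound. The upper bound follows from $\pi(n)\le P(1/n)$ and Theorem 3.3.

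(iii) Here $\gamma(0,\nu)=2\nu/\varepsilon>(1-\varepsilon)/\varepsilon\ge1$. ∎

**Proof of Theorem 4.2.** Since $\mu\ne\nu$, we can write $\nu=\lambda\mu+(1-\lambda)D(\mu)$ with $0<\lambda<1$. Choose $\sigma>0$ such that an initial opinion has positive probability of being at least $\mu+\sigma$, and also of being at most $\mu-\sigma$.

Let $V=V_1+V_2$, with $V_1$ and $V_2$ as in (A.11). Then $V(\nu)=0$ and $V'(\nu)=(\nu-\mu)D''(\nu)-2>0$. Choose $0<\eta\le\lambda\sigma/4$ such that $V\ge0$ on $[\nu,\nu+3\eta]$ and $V\le0$ on $[\nu-3\eta,\nu]$.

*The core.* Let $N$ be large. Glue to $K_4$ a complete network of $\lceil(1-\lambda)N\rceil$ members of party 2, and then a complete network of $\lceil\lambda N\rceil$ members of party 1. Let $\bar b_2$ and $\bar b_1$ be the mean initial opinions of these two groups. By Lemma A.2, we may arrange that the outcome $Z_0$ of the resulting core is always within $\eta$ of $\lambda\bar b_1+(1-\lambda)D(\bar b_2)$.

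With positive probability, $\bar b_1\ge\mu+\sigma$ and $\bar b_2\le\mu$, and then $Z_0\ge\nu+3\eta$. Likewise, $Z_0\le\nu-3\eta$ with positive probability.

*The remaining agents.* Let $n_0$ be the size of the core. Glue triangles to it in pairs, first one from party 1 and then one from party 2. Let $\xi_j$ and $\xi_j'$ be the mean initial opinions in the $j$-th pair, and let $Z_j$ be the value given by (A.2) after $j$ pairs. With $h_j=3/(n_0+6j)$,
$$Z_j=Z_{j-1}+h_jV(Z_{j-1})+e_j,\qquad e_j=h_j\Bigl(\xi_j-\mu+\frac{\xi_j'-\mu}{D'(Z_{j-1})}\Bigr)+O(h_j^2),$$
where the constant does not depend on $N$. The first part of $e_j$ is a martingale difference of size $O(h_j)$, and $\sum_jh_j^2=O(1/N)$.

By Doob's maximal inequality, we can therefore fix $N$ so large that the following holds. Every step satisfies $|Z_j-Z_{j-1}|\le\eta/2$. Moreover, conditionally on the initial opinions in the core, with probability at least $1/2$ we have $|\sum_{j=l}^me_j|\le\eta/2$ for all $l\le m$.

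On this event, $Z_0\ge\nu+3\eta$ implies $Z_j\ge\nu+2\eta$ for all $j$. Indeed, suppose that $m$ is the first index with $Z_m<\nu+2\eta$. Let $l-1$ be the last earlier index with $Z_{l-1}\ge\nu+3\eta$. Then $Z_l\ge\nu+5\eta/2$, and $V(Z_j)\ge0$ for $l\le j<m$. So $Z_m\ge Z_l-\eta/2\ge\nu+2\eta$, a contradiction. In the same way, $Z_0\le\nu-3\eta$ implies $Z_j\le\nu-2\eta$ for all $j$.

Hence the events $Z_j\ge\nu+2\eta$ and $Z_j\le\nu-2\eta$ have probabilities bounded below by a constant that does not depend on $j$. For each $j$, Lemma A.2 provides a network with $n_0+6j$ agents whose outcome is always within $\eta$ of $Z_j$. ∎
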